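\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\rm T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spark}{spark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Sparse recovery for sums of Kronecker products\\ with any number of factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kronecker product of $N$ wide matrices with $m$ rows in total allows sparse recovery only up to sparsity $m^{1/N}$. We determine how many products must be added to remove this restriction. For every $N$ we find the exact order of the number of summands needed for a prescribed spark. We then show that a Kronecker product change of basis turns any matrix of large spark into one for which basis pursuit succeeds, at a polylogarithmic cost in the sparsity. For factors of fixed aspect ratio $\alpha$, it follows that order $\alpha^{N-1}$ summands are necessary and sufficient to recover all vectors of linear sparsity. For two factors we also obtain the exact order for the restricted isometry property.
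\end{abstract}

\section{Introduction}
Consider an underdetermined linear system $Ax=b$ whose matrix is stored as a sum of Kronecker products,
\begin{equation}\label{sum}
A=\sum_{j=1}^M A_1^j\otimes\cdots\otimes A_N^j,\qquad A_i^j\in\R^{m_i,n_i}.
\end{equation}
It has $m=m_1\cdots m_N$ rows and $n=n_1\cdots n_N\ge m$ columns. We ask how large $M$ must be if sparse solutions are to be unique, or are to be found by \emph{basis pursuit},
\begin{equation}\label{bp}
\min\ \|x\|_1,\quad \text{s.t. } Ax=b.
\end{equation}

For $M=1$, Jokar and Mehrmann \cite{JM} showed that the spark, the mutual incoherence and the restricted isometry constants of a product of wide matrices are no better than those of its worst factor. This limits the sparsity to $k\le m^{1/N}$, whereas an unstructured matrix needs only about $k\log(en/k)$ rows \cite{FR}. Later work on single products accepts this limit \cite{DB,FLS} or confines the support to special patterns \cite{DSBN,HJ,RFKEW}. For sums, \cite{JM} bounds the mutual incoherence, observes that the spark obeys no simple rule, and leaves the restricted isometry property as an open problem. Sums with learned factors have since been used in imaging \cite{Yam}. Matrices whose rows are independent random Kronecker products are good embeddings \cite{BM}, but they are given as sums of $M=m$ terms.

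There is one evident obstruction. For $I\subseteq\{1,\dots,N\}$ put $m_I=\prod_{i\in I}m_i$ and $n_I=\prod_{i\in I}n_i$, with $m_\emptyset=n_\emptyset=1$. Fixing the column indices outside $I$ selects $n_I$ columns of $A$, and these have rank at most $Mm_I$. If any $k$ columns are to be independent, we therefore need
\begin{equation}\label{mu}
m\ge k\qquad\text{and}\qquad M\ge\mu(k):=\max_I\frac{\min\{k,n_I\}}{m_I}.
\end{equation}
We show that this is essentially the only obstruction.

In Section~\ref{sec:spark} we prove that $m\ge2^Nk$ and $M\ge3^N\mu(k)$ suffice for a generic sum to have spark greater than $k$.

Section~\ref{sec:bp} contains the main result, Theorem~\ref{thm:main}. If \emph{any} matrix $A$ with $n$ columns has spark greater than $(CN^2\log^4(en/k))^Nk$, then there is an invertible $T=T_1\otimes\cdots\otimes T_N$ such that basis pursuit with $AT$ recovers all $k$-sparse vectors. Multiplication by $T$ does not change the number of summands. So in the format (\ref{sum}), basis pursuit can be made to work almost as soon as uniqueness is possible. For factors of a common size with $n_i/m_i=\alpha$ fixed, the recoverable sparsity jumps from at most $n^{1-1/N}$ to a constant fraction of $n$ as $M$ passes the order $\alpha^{N-1}$.

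In Section~\ref{sec:rip} we treat the restricted isometry property for $N=2$. Under the mild assumption $k\ge\log\min\{n_1,n_2\}$, sums with Gaussian factors attain both the least number of rows and the least number of summands up to constant factors. The restricted isometry property for $N\ge3$ is not settled here.

\section{Notation and preliminaries}
We write $[q]=\{1,\dots,q\}$ and index the coordinates of $\R^n$ by $a\in[n_1]\times\cdots\times[n_N]$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $\sigma_k(x)$ is the $\ell_1$-distance from $x$ to the $k$-sparse vectors. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$, $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. A \emph{Gaussian matrix} has independent standard normal entries. A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial. The letters $C,c$ denote positive absolute constants that may change from line to line. Throughout, $1\le k\le n$ and
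\[
\ell=\log\frac{en}{k},\qquad h(q)=\min\{k,q\}\,\log\frac{eq}{\min\{k,q\}}.
\]

\begin{definition}\cite{FR,JM}
The \emph{spark} of $B\in\R^{p,q}$ is the least number of linearly dependent columns, or $q+1$ if there are none. The \emph{restricted isometry constant} $\delta_k(B)$ is the maximum of $|\,\|Bx\|_2^2-1|$ over all $k$-sparse unit vectors $x$. We do not require normalized columns. We say that $B$ \emph{recovers} $x$ if $x$ is the unique solution of (\ref{bp}) for the matrix $B$ and $b=Bx$.
\end{definition}

\begin{lemma}\label{lem:nsp}\cite[Theorem 4.12]{FR}
Suppose that $\|z_S\|_1\le\frac14\|z\|_1$ for all $z\in\ker A$ and $\#S\le k$. Then for every $x$, each solution $\hat x$ of (\ref{bp}) with $b=Ax$ satisfies $\|x-\hat x\|_1\le4\sigma_k(x)$.
\end{lemma}

\begin{lemma}\label{lem:low}\cite[Chapter 10]{FR}
Let $k\ge2$. If $B\in\R^{p,q}$ recovers all $k$-sparse vectors, or if $\delta_k(B)\le1/2$, then $\rank B\ge c\,h(q)$.
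\end{lemma}

The cited bounds concern the number of rows. They apply to the rank after restricting to the range of $B$. When $q=O(k)$ one uses $\rank B\ge\min\{k,q\}$.

\begin{lemma}\label{lem:exp}\cite{BGIKS}
For $1\le s\le q/4$ and $0<\theta<1$ there is a bipartite graph with $q$ left vertices, all of the same degree $d\ge1$, and at most $C\theta^{-2}s\log(eq/s)$ right vertices, in which every set $J$ of at most $2s$ left vertices has at least $(1-\theta)d\,\#J$ neighbours.
\end{lemma}

The remaining facts are needed only in Section~\ref{sec:rip}.

\begin{lemma}\label{lem:gauss}\cite{LT,Ver}
Let $R\in\R^{p,q}$ be Gaussian.
\begin{enumerate}
\item[(i)] $\E\|R\|\le\sqrt p+\sqrt q$. For a seminorm $f$ we have $\E f(R)^2\le C(\E f(R))^2$. If $f$ is $1$-Lipschitz for $\|\cdot\|_F$, then $\mathbb P(f(R)>\E f(R)+t)\le e^{-t^2/2}$.
\item[(ii)] If two finite centered Gaussian families satisfy $\E(\xi_i-\xi_j)^2\le\E(\xi_i'-\xi_j')^2$ for all $i,j$, then $\E\max\xi_i\le\E\max\xi_i'$.
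\item[(iii)] Let each of $Z_1,\dots,Z_J$ be distributed as a sum $\sum_iv_i(g_i^2-1)$ with independent standard normal $g_i$, $\|v\|_2\le\beta$ and $\|v\|_\infty\le\beta'$. Then $\E\max|Z_j|\le C(\beta\sqrt{\log2J}+\beta'\log2J)$.
\end{enumerate}
\end{lemma}

An $\eps$-separated subset of the unit ball of a $d$-dimensional normed space has at most $(1+2/\eps)^d$ points. Taking a $1/4$-net on each support gives a set $\mathcal N$ of $k$-sparse unit vectors in $\R^q$ such that, for every $B$ with $q$ columns,
\begin{equation}\label{net}
\log(2\#\mathcal N)\le4h(q),\qquad \delta_k(B)\le2\max_{x\in\mathcal N}\big|\,\|Bx\|_2^2-1\big|.
\end{equation}
Together with (iii), this gives the familiar bound
\begin{equation}\label{gaussrip}
\E\,\delta_k(R/\sqrt p)\le C\big(\sqrt{h(q)/p}+h(q)/p\big).
\end{equation}

\begin{lemma}\label{lem:tal}\cite{Tal}
Let $\xi$ be a random vector in $\R^J$, and let $L_j<\infty$ be the relative entropy of the law of $(\xi_1,\dots,\xi_j)$ with respect to the standard Gaussian measure. There is a standard Gaussian vector $\gamma$, which is a function of $\xi$, such that $\sum_{i\le j}\E(\xi_i-\gamma_i)^2\le2L_j$ for all $j$ simultaneously.
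\end{lemma}

Here $\gamma_i$ is the image of $\xi_i$ under the monotone map that takes the conditional law of $\xi_i$ given $\xi_1,\dots,\xi_{i-1}$ to the standard normal law. The one-dimensional inequality of \cite{Tal} and the chain rule for relative entropy give $\E(\xi_i-\gamma_i)^2\le2(L_i-L_{i-1})$, where $L_0=0$.

\section{The spark of sums of Kronecker products}\label{sec:spark}
We begin with the necessary conditions.

\begin{theorem}\label{thm:nec}
Let $A$ have the form (\ref{sum}). If $\spark(A)>k$, then (\ref{mu}) holds. If $k\ge2$ and either $A$ recovers all $k$-sparse vectors or $\delta_k(A)\le1/2$, then $m\ge c\,h(n)$ and $Mm_I\ge c\,h(n_I)$ for all $I$.
\end{theorem}
\begin{proof}
Select the $n_I$ columns with $a_i=1$ for all $i\notin I$. Each summand has rank at most $m_I$ on these columns, so the submatrix has rank at most $Mm_I$. If $\spark(A)>k$, its rank is at least $\min\{k,n_I\}$. The other two properties pass to column submatrices, so Lemma~\ref{lem:low} applies. The bounds on $m$ follow in the same way from $\rank A\le m$.
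\end{proof}

For the converse we first reduce to special supports. A set $D\subseteq[n_1]\times\cdots\times[n_N]$ is a \emph{lower set} if $a\in D$ and $a'\le a$ componentwise imply $a'\in D$. Let $\C^D$ be the space of complex vectors supported on $D$. The reduction is the one that underlies algebraic shifting \cite{Kal}.

\begin{lemma}\label{lem:borel}
Fix $M$, $\kappa$ and $r$. Suppose that for each lower set $D$ with $\#D=\kappa$, some matrix (\ref{sum}) has rank at least $r$ on $\C^D$. Then, for every $\kappa$-dimensional subspace $L\subseteq\R^n$, a generic matrix (\ref{sum}) has rank at least $r$ on $L$.
\end{lemma}
\begin{proof}
Consider the $\kappa$-dimensional subspaces of $\C^n$ on which all sums (\ref{sum}) with complex factors have rank less than $r$. They form a closed subvariety of the Grassmannian. It is invariant under all $T_1\otimes\cdots\otimes T_N$ with invertible upper triangular $T_i$. A connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point \cite[Theorem 10.4]{Bor}.

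The diagonal $T_i$ act on the unit vectors of $\C^n$ by distinct characters, so a fixed subspace has the form $\C^D$. Invariance under all upper triangular $T_i$ makes $D$ a lower set. By hypothesis the variety is therefore empty. Hence, for each $L$, some minor of $A|_L$ of order at least $r$ is a nonzero polynomial in the entries of the factors.
\end{proof}

The next lemma packs small pieces into $\R^m$, using one summand for each piece.

\begin{lemma}\label{lem:pack}
Let $1\le r_i\le m_i$, and let $S_1,\dots,S_J\subseteq[r_1]\times\cdots\times[r_N]$ satisfy
\[
\#S_1+\cdots+\#S_{J-1}<\prod_{i=1}^N(m_i-r_i+1).
\]
For generic $E_i^j\in\R^{m_i,r_i}$, the vectors $E_1^je_{a_1}\otimes\cdots\otimes E_N^je_{a_N}$ with $j\in[J]$ and $a\in S_j$ are linearly independent.
\end{lemma}
\begin{proof}
For $N=1$ these are at most $m_1$ generic vectors in $\R^{m_1}$. Let $N>1$ and $P=\prod_{i\ge2}(m_i-r_i+1)$. It is enough to exhibit one good choice of the matrices.

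Cut each $S_j$ into $r_1$ slices according to the first index. We distribute the slices among $m_1$ bins, for $j=1,\dots,J$ in turn. Before step $j$ the bins hold fewer than $(m_1-r_1+1)P$ points, so at least $r_1$ bins hold fewer than $P$ points. Put the slices of $S_j$ into distinct bins $f_j(1),\dots,f_j(r_1)$ of this kind, and set $E_1^je_a=e_{f_j(a)}$.

At the end, the slices in any one bin belong to distinct $j$, and all but the last have fewer than $P$ points together. By induction, generic $E_2^j,\dots,E_N^j$ make the vectors in every bin independent. The vectors of bin $f$ lie in $e_f\otimes\R^{m/m_1}$, and these subspaces are orthogonal.
\end{proof}

\begin{theorem}\label{thm:spark}
Let $0<\theta<1$ and
\[
k\le(1-\theta)^Nm,\qquad M\ge(1+1/\theta)^N\mu(k).
\]
Then a generic matrix (\ref{sum}) has $\spark(A)>k$. In particular, $m\ge2^Nk$ and $M\ge3^N\mu(k)$ suffice.
\end{theorem}
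\begin{proof}
There are finitely many supports. By Lemma~\ref{lem:borel} it is therefore enough to find, for each lower set $D$ of size $k$, a sum that is injective on $\C^D$. Put $r_i=\lceil\theta m_i\rceil$ and divide the index set into the cells
\[
Q_\nu=\prod_{i=1}^N\{\nu_ir_i+1,\dots,(\nu_i+1)r_i\},\qquad \nu_i=0,1,\dots.
\]
Suppose that $Q_\nu$ meets $D$, and let $I=\{i:\nu_i>0\}$. Then $D$ contains the box with sides $\{(\nu_i-1)r_i+1,\dots,\nu_ir_i\}$ for $i\in I$ and $\{1\}$ for $i\notin I$. For fixed $I$ these boxes are disjoint, each has at least $\theta^{\#I}m_I$ points, and their union has at most $\min\{k,n_I\}$ points. So the number of cells that meet $D$ is at most
\[
\sum_I\theta^{-\#I}\mu(k)=(1+1/\theta)^N\mu(k)\le M.
\]
The restriction $R_\nu:\R^n\to\R^{r_1\cdots r_N}$ to a cell, padded with zeros if necessary, is a Kronecker product. The sets $D\cap Q_\nu$ have total size $k<\prod_i(m_i-r_i+1)$. By Lemma~\ref{lem:pack}, the sum $\sum_\nu(E_1^\nu\otimes\cdots\otimes E_N^\nu)R_\nu$ over these cells is injective on $\C^D$ for generic $E_i^\nu$.
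\end{proof}

\begin{example}
Let $N=2$, $m_i=2500$ and $n_i=10^4$. Every sum of three products has spark at most $7501$. A generic sum of $36$ products has spark greater than $1\,562\,500$.
\end{example}

For large $N$, the factors $2^N$ and $3^N$ can be avoided by using a finer invariant than $\mu$.

\begin{theorem}\label{thm:free}
Let $\mu^*(k)$ be the maximum of $\#D/\#(D\cap\prod_i[m_i])$ over all nonempty lower sets with $\#D\le k$. If a matrix (\ref{sum}) has spark greater than $k$, then $M\ge\mu^*(k)$. If $m\ge2k$ and $M>2\mu^*(k)\log k$, then a generic matrix (\ref{sum}) has spark greater than $k$.
\end{theorem}
\begin{proof}
Each factor is an orthogonal matrix times an upper triangular matrix. A single product therefore has rank at most $\#(D\cap\prod_i[m_i])$ on $\C^D$, which gives the first claim. Truncation of each index to $[m_i]$ attains this rank.

Fix a $k$-dimensional subspace $L$, and let $A$ be a sum with $L'=L\cap\ker A\ne\{0\}$. By Lemma~\ref{lem:borel} with one summand, some product $B$ has $\dim BL'\ge\dim L'/\mu^*(k)$. Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto $(AL)^\perp$ and $BL'$. For a Kronecker product $O$ of independent Haar orthogonal matrices we have $\E\,O\T\Pi O=(\tr\Pi/m)I$, and $\tr\Pi\ge m/2$. Hence for some $O$,
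\[
\rank(\Pi O\Pi')\ge\|\Pi O\Pi'\|_F^2\ge\tfrac12\dim BL'.
\]
A Schur complement shows that, for small $\eps\neq0$, the rank of $A+\eps OB$ on $L$ exceeds that of $A$ by at least $\rank(\Pi O\Pi')$. Starting from $A=0$, after $M$ steps the kernel in $L$ has dimension at most $k\exp(-M/(2\mu^*(k)))<1$. So some sum, and hence a generic one, is injective on $L$. Apply this to all coordinate subspaces.
\end{proof}

\section{From the spark to basis pursuit}\label{sec:bp}
A large spark does not by itself make basis pursuit succeed. In this section we construct a subspace that has the null space property, and then move the kernel of an arbitrary matrix of large spark towards it. The subspace is the orthogonal complement of a sparse grid space \cite{BG}. Spaces of this shape also define hyperbolic codes \cite{SH}, and tensor products of almost Euclidean subspaces were used in \cite{IS}.

\begin{definition}
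For a subspace $V\subseteq\R^q$, let $\cC(V)$ be the set of all vectors $(|x_1|,\dots,|x_q|)$, where $x_1,\dots,x_q$ belong to some real vector space with a seminorm $|\cdot|$, and $|\sum_av_ax_a|=0$ for all $v\in V$.
\end{definition}

Enlarging $V$ shrinks $\cC(V)$. The expander argument of \cite{BGIKS} uses only the triangle inequality, and so it applies to $\cC(V)$.

\begin{lemma}\label{lem:cone}
For $1\le s\le q$ and $0<\eps<1$ there is $V\subseteq\R^q$ with $\dim V\le C\eps^{-2}s\log(eq/s)$ such that $\|y_S\|_1\le\eps\|y\|_1$ for all $y\in\cC(V)$ and $\#S\le s$.
\end{lemma}
\begin{proof}
If $s>q/4$, take $V=\R^q$. Otherwise take the graph of Lemma~\ref{lem:exp} with $\theta=\eps/4$, and let $V$ be spanned by the indicator vectors of the neighbourhoods of the right vertices.

Given $y\in\cC(V)$, number the left vertices so that $y$ is nonincreasing, and cut them into consecutive blocks $S_0,S_1,\dots$ of size $s$, the last possibly smaller. At each right vertex adjacent to $S_0$, call the edge from the smallest index \emph{first} and the other edges \emph{late}. Give each edge the weight $y_a$ of its left end. By the triangle inequality, a first edge weighs no more than the late edges at the same right vertex together. Thus $d\|y_{S_0}\|_1$ is at most twice the total weight of the late edges.

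If $J$ is an initial segment of $S_0$, or $J=S_0\cup S_l$, expansion shows that at most $\theta d\,\#J$ late edges leave $J$. So for every $t$, at most $2\theta dt$ late edges leave $[t]$. Summation by parts bounds their total weight by $2\theta d\|y\|_1$. Hence $\|y_{S_0}\|_1\le4\theta\|y\|_1$.
\end{proof}

Given subspaces $V_{i,u}\subseteq\R^{n_i}$ for $0\le u\le t$, define
\begin{equation}\label{grid}
\cV(t)=\sum_{u_1+\cdots+u_N=t}V_{1,u_1}\otimes\cdots\otimes V_{N,u_N}.
\end{equation}

\begin{lemma}\label{lem:tensor}
Let $x\in\cV(t)^\perp$.
\begin{enumerate}
\item[(a)] Suppose that $\|y_S\|_1\le\eps\|y\|_1$ whenever $y\in\cC(V_{i,u})$ and $\#S\le2^{1-u}n_i$. Then, for $\#S\le2^{-t}n$,
\[
\|x_S\|_1\le\big((1+(t+1)\eps)^N-1\big)\|x\|_1.
\]
\item[(b)] Suppose that the spaces $V_{i,u}$ increase with $u$, and that $\|y\|_2\le2^{-u/2}\|y\|_1$ for all $y\in\cC(V_{i,u})$. Then $\|x\|_2\le(3t+6)^N2^{-t/2}\|x\|_1$.
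\end{enumerate}
\end{lemma}
\begin{proof}
Both claims are immediate for $N=1$, and we use induction on $N$. Let $x_a\in\R^{n'}$, $a\in[n_1]$, be the slices of $x$, where $n'=n/n_1$. Let $K_v\subseteq\R^{n'}$ be the orthogonal complement of the space (\ref{grid}) of level $v$ for the factors $2,\dots,N$. The $\ell_1$-distance $|z|_v$ from $z$ to $K_v$ is a seminorm, and $|z|_v\le\|z\|_1$. For $w\in V_{1,t-v}$ we have $\sum_aw_ax_a\in K_v$. Therefore
\begin{equation}\label{key}
y^v:=(|x_a|_v)_a\in\cC(V_{1,t-v}),\qquad\|y^v\|_1\le\|x\|_1,\qquad 0\le v\le t.
\end{equation}
Let $x_a^v\in K_v$ be a nearest point to $x_a$ in the $\ell_1$-norm.

(a) Let $S_a$ be the slices of $S$. Put $a$ into the class $J_v$, where $v\le t$ is largest with $\#S_a\le2^{-v}n'$. Then $\#J_v\le2^{1-(t-v)}n_1$. This is trivial for $v=t$, and for $v<t$ it follows from $\#S_a>2^{-v-1}n'$. By (\ref{key}), $\sum_{a\in J_v}|x_a|_v\le\eps\|x\|_1$.

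Let $\eps'=(1+(t+1)\eps)^{N-1}-1$. For $a\in J_v$, the induction hypothesis applied to $x_a^v$ gives
\[
\|(x_a)_{S_a}\|_1\le\eps'\|x_a^v\|_1+|x_a|_v\le\eps'\|x_a\|_1+(1+\eps')|x_a|_v.
\]
Summing over $a$ yields $\|x_S\|_1\le(\eps'+(1+\eps')(t+1)\eps)\|x\|_1$, which is the claim.

(b) Put $K_{-1}=\R^{n'}$ and $x_a^{-1}=x_a$. The spaces $K_v$ decrease with $v$. With $W=(3t+6)^{N-1}$ we have $\|z\|_2\le W2^{-v/2}\|z\|_1$ on $K_v$ for $-1\le v\le t$. The difference $x_a^{v-1}-x_a^v$ lies in $K_{v-1}$ and has $\ell_1$-norm at most $2|x_a|_v$. Also $\|x_a^t\|_1\le2\|x_a\|_1$. Telescoping gives
\[
\|x_a\|_2\le2W\Big(\sum_{v=0}^t2^{-(v-1)/2}|x_a|_v+2^{-t/2}\|x_a\|_1\Big).
\]
Take the $\ell_2$-norm over $a$. By (\ref{key}) we have $\|y^v\|_2\le2^{-(t-v)/2}\|x\|_1$, so $\|x\|_2\le3(t+2)W2^{-t/2}\|x\|_1$.
\end{proof}

The next lemma is the only place where the spark enters.

\begin{lemma}\label{lem:move}
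Suppose that the chains $V_{i,0},\dots,V_{i,t}$ are all increasing, or all decreasing with $V_{i,0}=\R^{n_i}$. Let $A$ have $n$ columns and $\spark(A)>\dim\cV(t)$. For every $\tau>0$ there is an invertible $T=T_1\otimes\cdots\otimes T_N$ such that each $x\in\ker(AT)$ has $\ell_1$-distance at most $\tau\|x\|_1$ from $\cV(t)^\perp$.
\end{lemma}
\begin{proof}
Choose an invertible $B_i\in\R^{n_i,n_i}$ such that each $V_{i,u}$ is spanned by some of its rows. In the increasing case let $\omega_i(a)$ be the least $u$ for which row $a$ lies in $V_{i,u}$, or $t+1$ if there is none, and put $t'=t$. In the decreasing case let $-\omega_i(a)$ be the largest such $u$, and put $t'=-t$. In both cases $\cV(t)$ is spanned by the rows of $B=B_1\otimes\cdots\otimes B_N$ with indices in
\[
D=\{a:\omega(a)\le t'\},\qquad\omega(a)=\omega_1(a_1)+\cdots+\omega_N(a_N).
\]
For $0<\eps<1$, the diagonal matrix $\Delta$ with entries $\eps^{\omega(a)}$ is a Kronecker product. Set $T=\Delta B$.

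Let $ATx=0$ and $y=Bx$. The columns of $A$ indexed by $D$ are independent, because $\#D=\dim\cV(t)$. Solving $A\Delta y=0$ for these coordinates gives
\[
y_a=\sum_{a'\notin D}c_{a,a'}\,\eps^{\omega(a')-\omega(a)}\,y_{a'},\qquad a\in D,
\]
where the coefficients $c_{a,a'}$ depend only on $A$ and $D$. All exponents are at least one. For small $\eps$ we therefore have $\|B^{-1}y_D\|_1\le\tau\|x\|_1$, uniformly in $x$. Finally, $x-B^{-1}y_D\in\cV(t)^\perp$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $A$ be any real matrix with $n=n_1\cdots n_N$ columns, and put
\[
\Lambda_1=\big\lceil(C_0N^2\ell^4)^N\big\rceil,\qquad\Lambda_2=\big\lceil(C_0\log en)^{6N}\big\rceil.
\]
\begin{enumerate}
\item[(a)] If $\spark(A)>\Lambda_1k$, there is an invertible $T=T_1\otimes\cdots\otimes T_N$, $T_i\in\R^{n_i,n_i}$, such that for every $x\in\R^n$, each minimizer $\hat x$ of $\|z\|_1$ subject to $ATz=ATx$ satisfies $\|x-\hat x\|_1\le4\sigma_k(x)$. In particular, $AT$ recovers all $k$-sparse vectors.
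\item[(b)] If $\spark(A)>\Lambda_2k$, the same conclusion holds with the additional bound $\|x-\hat x\|_2\le\sigma_k(x)/\sqrt k$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $t=\lfloor\log_2(n/k)\rfloor$ and $\eps=1/(5N(t+1))$. Then $k\le2^{-t}n<2k$ and $t+1\le2\ell$. For $0\le u\le t$, apply Lemma~\ref{lem:cone} in $\R^{n_i}$ with $s=\min\{n_i,\lfloor2^{1-u}n_i\rfloor\}$, and take the zero space if $s=0$. If $s\ge1$, then $s\ge2^{-u}n_i$, so $\log(en_i/s)\le\ell$.

Let $V_{i,u}$ be the sum of these spaces for the levels $u,\dots,t$. The chains decrease, $V_{i,0}=\R^{n_i}$, and $\dim V_{i,u}\le C\eps^{-2}\ell\,2^{-u}n_i$. Hence
\[
\dim\cV(t)\le(t+1)^N(C\eps^{-2}\ell)^N2^{-t}n\le\Lambda_1k.
\]
Since $e^{1/5}-1<0.23$, Lemma~\ref{lem:tensor}(a) gives $\|z_S\|_1\le0.23\|z\|_1$ for $z\in\cV(t)^\perp$ and $\#S\le k$. Lemma~\ref{lem:move} with $\tau=0.01$ then gives $\|z_S\|_1\le\frac14\|z\|_1$ on $\ker(AT)$. Lemma~\ref{lem:nsp} completes the proof of (a).

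(b) Put $\lambda=\log(en)$. For $u\ge0$ let $P=2^{u+1}\lambda$, and let $V'_{i,u}$ be the sum of the spaces of Lemma~\ref{lem:cone} with $\eps=\sqrt{s/P}$, over all powers of two $s\le n_i$ with $s<P$. Then $\dim V'_{i,u}\le C2^u\lambda^3$.

Let $y\in\cC(V'_{i,u})$. For every power of two $s\le n_i$, the $s$-th largest entry of $y$ is at most $\|y\|_1/\sqrt{sP}$; for $s\ge P$ this is trivial. So the $a$-th largest entry is at most $\sqrt{2/(aP)}\,\|y\|_1$ for all $a$, and $\|y\|_2^2\le2^{-u}\|y\|_1^2$.

Take $V_{i,u}=V'_{i,0}+\cdots+V'_{i,u}$ and $t=\lceil\log_2(25(6\lambda)^{2N}k)\rceil$. The hypothesis implies $2^t\le\Lambda_2k\le n$, so $t+2\le2\lambda$. Hence
\[
\dim\cV(t)\le(t+1)^N(C\lambda^3)^N2^t\le\Lambda_2k,
\]
and Lemma~\ref{lem:tensor}(b) gives $\|z\|_2\le\|z\|_1/(5\sqrt k)$ on $\cV(t)^\perp$. By Lemma~\ref{lem:move} with $\tau=0.01/\sqrt k$, we obtain $\|z\|_2\le\|z\|_1/(4\sqrt k)$ on $\ker(AT)$. This implies the hypothesis of Lemma~\ref{lem:nsp}. Applied to $z=x-\hat x$, it also gives the $\ell_2$-bound.
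\end{proof}

If $A$ has the form (\ref{sum}), then so does $AT$, with the same $M$. Theorem~\ref{thm:spark} thus has the following consequence.

\begin{corollary}\label{cor:bp}
Let $\Lambda=\Lambda_1$ or $\Lambda=\Lambda_2$. If $m\ge2^N\Lambda k$ and $M\ge3^N\mu(\Lambda k)$, then some matrix (\ref{sum}) has the recovery property of Theorem~\ref{thm:main}(a) or (b), respectively.
\end{corollary}

Since $\mu(\Lambda k)\le\Lambda\mu(k)$, these conditions match (\ref{mu}) up to polylogarithmic factors for fixed $N$. If $k\ge n_I$ for all proper subsets $I$ and $m\ge\Lambda k$, then $\mu(\Lambda k)=\mu(k)$, so the number of summands is optimal up to the factor $3^N$. For factors of equal size this gives the following threshold.

\begin{corollary}\label{cor:jump}
Let $N\ge2$, $m_i=p$, $n_i=q$ and $\alpha=q/p>1$. If $M<\alpha^{N-1}$, then every matrix (\ref{sum}) has spark at most $n^{1-1/N}$. If $M\ge3^N\alpha^{N-1}$, then some matrix (\ref{sum}) recovers all vectors with at most
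\[
c_N\,\frac{m}{\log^{4N}(e\alpha)}
\]
nonzero entries, where $c_N>0$ depends only on $N$.
\end{corollary}
\begin{proof}
In the first case, a slice of $q^{N-1}$ columns has rank at most $Mp^{N-1}<q^{N-1}$. In the second case, let $k$ be the integer part of the displayed number; we may assume $k\ge1$. Then $\ell\le(5N+2+\log(1/c_N))\log(e\alpha)$, so $2^N\Lambda_1k\le m$ if $c_N$ is small enough. It follows that $\mu(\Lambda_1k)\le\alpha^{N-1}$, and Corollary~\ref{cor:bp} applies.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} applies to every class of matrices that is closed under multiplication by $T_1\otimes\cdots\otimes T_N$, for example to tensor train operators of given ranks. The matrix $T$ may be badly conditioned. The theorem concerns exact right-hand sides, for which (\ref{bp}) depends only on the kernel, and it makes no claim about noise in $b$.
\end{remark}

\section{The restricted isometry property for two factors}\label{sec:rip}
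For $N=2$ we can remove the logarithmic losses and obtain a restricted isometry. Let $G_j\in\R^{m_1,n_1}$ and $H_j\in\R^{m_2,n_2}$ be independent Gaussian matrices. Then $\sum_jG_j\otimes H_j$ and its transpose represent the maps
\[
\Phi(X)=\sum_{j=1}^MG_jXH_j\T,\qquad\Phi^*(Y)=\sum_{j=1}^MG_j\T YH_j.
\]
For $X$ of low rank, $\|\Phi(X)\|_F$ can be too weakly concentrated for a union bound over all supports. The usual remedy is chaining, as in \cite{KMR}. We instead prove a sharp upper bound by a coupling, and then convert it into a two-sided estimate.

The coupling starts by smoothing the maximizer, an idea familiar from the variational method \cite{Zhi}. The following distribution does this for all ranks at once.

\begin{lemma}\label{lem:rot}
There is a random orthogonal $O\in\R^{q,q}$ with $\E O=c_qI$ and $c_q\ge1/3$, such that for every $r$ its first $r$ columns have density at most $e^{8rq}$ with respect to the uniform distribution on orthonormal $r$-frames.
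\end{lemma}
\begin{proof}
Take the density $Z^{-1}\exp(4q\tr O)$ with respect to the Haar probability measure. It is invariant under conjugation, so $\E O=c_qI$. By the covering bound, the set $\{\|O-I\|\le1/2\}$ has Haar measure at least $5^{-q^2}$. On this set $\tr O=q-\frac12\|O-I\|_F^2\ge7q/8$, so $\log Z\ge(7/2-\log5)q^2$. The relative entropy $4q^2c_q-\log Z$ is nonnegative, which gives $c_q\ge1/3$.

Any $r$-frame is mapped to any other by a product $R$ of at most $r$ reflections. Since $R-I$ has rank at most $r$ and norm at most $2$, we have $|\tr RO-\tr O|\le2r$ for all $O$. Any two values of the marginal density thus differ by a factor of at most $e^{8rq}$, and its mean is one.
\end{proof}

\begin{theorem}\label{thm:norm}
For a compact set $\cX\subset\R^{n_1,n_2}$ let $\|W\|_\cX=\max_{X\in\cX}|\langle W,X\rangle|$ and
\[
w^2=\max_{\|Y\|_F=1}\E\|\Phi^*(Y)\|_\cX^2,
\]
\[
a_1^2=\E\max_{X\in\cX}\sum_j\|G_jX\|_F^2,\qquad a_2^2=\E\max_{X\in\cX}\sum_j\|XH_j\T\|_F^2.
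\]
Then $F=\max_{X\in\cX}\|\Phi(X)\|_F$ satisfies
\[
\max\{w^2,m_1a_2^2,m_2a_1^2\}\le\E F^2\le C(w^2+m_1a_2^2+m_2a_1^2).
\]
\end{theorem}
\begin{proof}
We have $F=\max_{\|Y\|_F=1}\|\Phi^*(Y)\|_\cX$. The lower bounds follow by fixing $Y$, or by moving the expectation over $G=(G_j)$ or over $H=(H_j)$ inside the maximum.

Let $p=\min\{m_1,m_2\}$. Take a $1/2$-net of the unit sphere of $\R^p$ with at most $5^p$ points, and replace each point by the nonincreasing rearrangement of its absolute values. Every $Y$ with $\|Y\|_F=1$ is within $1/2$ of a matrix whose singular values form one of the resulting vectors. We can therefore choose such a vector $s$ and orthogonal matrices $U,V$, as measurable functions of $(G,H)$, with
\[
\|\Phi^*(U\Sigma V\T)\|_\cX\ge F/3,
\]
where $\Sigma\in\R^{m_1,m_2}$ has diagonal $s$.

Let $O_1,O_2$ be as in Lemma~\ref{lem:rot}, independent of each other and of $(G,H)$. Let $u_i$ and $v_i$ be the columns of $UO_1$ and $VO_2$, and put $Y=\sum_{i\le p}s_iu_iv_i\T$. Its conditional mean given $(G,H)$ is $c_{m_1}c_{m_2}U\Sigma V\T$. Jensen's inequality gives
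\begin{equation}\label{jensen}
\E F\le27\,\E\|\Phi^*(Y)\|_\cX,\qquad\Phi^*(Y)=\sum_{i,j}s_i\,\xi_{ij}(\xi'_{ij})\T,
\end{equation}
where $\xi_{ij}=G_j\T u_i$ and $\xi'_{ij}=H_j\T v_i$.

Assign the time $im_1$ to $\xi_{ij}$ and the time $im_2$ to $\xi'_{ij}$, and list all these vectors in order of time. If $(u_i)$ and $(v_i)$ were uniform frames, independent of each other and of $(G,H)$, the list would be standard Gaussian. By Lemma~\ref{lem:rot}, applied conditionally on $(G,H)$, the vectors up to time $t$ thus have joint density at most $e^{16t}$ with respect to the standard Gaussian measure. Given a value of $s$ that has probability $\pi_s$, their density is at most $e^{16t}/\pi_s$.

Apply Lemma~\ref{lem:tal} conditionally on $s$. We obtain
\[
\xi_{ij}=\gamma_{ij}+\zeta_{ij},\qquad\xi'_{ij}=\gamma'_{ij}+\zeta'_{ij},
\]
where $(\gamma,\gamma')$ is standard Gaussian and independent of $s$, and
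\[
\sum_{i\le r}\sum_j\E\big[\|\zeta_{ij}\|_2^2\mid s\big]\le32\,rm_1+2\log(1/\pi_s),\qquad r\le p.
\]
Multiply by $s_r^2-s_{r+1}^2\ge0$, where $s_{p+1}=0$, sum over $r$, and average over $s$. Since $\E\log(1/\pi_s)\le p\log5$, this and the same argument for $\zeta'$ give
\begin{equation}\label{cost}
\E\sum_{i,j}s_i^2\|\zeta_{ij}\|_2^2\le36m_1,\qquad\E\sum_{i,j}s_i^2\|\zeta'_{ij}\|_2^2\le36m_2.
\end{equation}

Now write
\[
\Phi^*(Y)=\sum s_i\gamma_{ij}(\gamma'_{ij})\T+\sum s_i\zeta_{ij}(\xi'_{ij})\T+\sum s_i\gamma_{ij}(\zeta'_{ij})\T.
\]
Given $s$, the first sum has the law of $\Phi^*(\Sigma)$ for a fixed $\Sigma$. Its expected $\|\cdot\|_\cX$-norm is at most $w$. For the second sum, orthonormality of the $v_i$ gives
\[
\Big|\sum s_i\zeta_{ij}\T X\xi'_{ij}\Big|^2\le\Big(\sum_{i,j} s_i^2\|\zeta_{ij}\|_2^2\Big)\sum_j\|XH_j\T\|_F^2.
\]
By (\ref{cost}) and the Cauchy--Schwarz inequality, its expected norm is at most $6\sqrt{m_1}\,a_2$. The $\gamma_{ij}$ are distributed as the first $p$ rows of the $G_j$, so the third sum contributes at most $6\sqrt{m_2}\,a_1$ in the same way. By (\ref{jensen}),
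\[
\E F\le27(w+6\sqrt{m_1}\,a_2+6\sqrt{m_2}\,a_1).
\]
Finally, $F$ is a seminorm in $G$, and its mean over $G$ is a seminorm in $H$. Two applications of Lemma~\ref{lem:gauss}(i) give $\E F^2\le C(\E F)^2$.
\end{proof}

From now on $\cX$ is the set of $k$-sparse matrices with $\|X\|_F=1$, and we abbreviate $h=h(n)=k\ell$ and $h_i=h(n_i)$.

\begin{corollary}\label{cor:upper}
Let $k\ge\log\min\{n_1,n_2\}$, $m_1m_2\ge h$ and $Mm_i\ge h_i$ for $i=1,2$. Then $\E F^2\le CMm_1m_2$.
\end{corollary}
\begin{proof}
The rows and columns of $X\in\cX$ are $k$-sparse. Applying (\ref{gaussrip}) to the stacked $G_j$ and to the stacked $H_j$ gives $a_i^2\le CMm_i$.

To bound $w$, assume by symmetry that $n_2\le n_1$, and put $\beta=\log(en_2)$ and $\lambda=\min\{\ell,\beta\}$. Let $W=\Phi^*(Y)$ with $\|Y\|_F=1$. Given $H$, the entry $W_{ab}$ is centered normal with variance $v_b^2=\sum_j\|YH_je_b\|_2^2$. The quantity $\|W\|_\cX^2$ is the sum of the $k$ largest $W_{ab}^2$. By the inequalities of H\"older and Jensen, and since $(n/k)^{1/\ell}\le e$,
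\[
\E\|W\|_\cX^2\le k^{1-1/\ell}\,\E\Big(\sum_{a,b}|W_{ab}|^{2\ell}\Big)^{1/\ell}\le Ch\,\E\Big(\frac1{n_2}\sum_bv_b^{2\ell}\Big)^{1/\ell}.
\]
Lemma~\ref{lem:gauss}(i) gives $\mathbb P(v_b>\sqrt M+t)\le e^{-t^2/2}$. The last expectation is therefore at most $(\E v_1^{2\ell})^{1/\ell}\le C(M+\ell)$, and also at most $\E\max_bv_b^2\le C(M+\beta)$. So $w^2\le Ch(M+\lambda)$.

We claim that $h\lambda^2\le Ch_1h_2$. If $k\ge n_1$, then $h_1h_2=ke^{\ell-1}\ge ck\ell^3$. If $k<n_1$, then $h_1=k\ell_1$ with $\ell_1=\log(en_1/k)$, and $\ell=\ell_1+\log n_2$. When $k\ge\sqrt{n_2}$ we use $\ell\le\ell_1\beta$ and $h_2\ge\sqrt{n_2}\ge c\beta^3$. When $k<\sqrt{n_2}$ we use $\ell\le3\ell_1$ and $h_2\ge k\beta/2\ge\beta^2/4$. This proves the claim.

Hence $w^2\le C(Mh+\sqrt{hh_1h_2})\le CMm_1m_2$, and Theorem~\ref{thm:norm} applies.
\end{proof}

The passage to a two-sided bound rests on a matrix version of Chevet's inequality \cite{LT}.

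\begin{lemma}\label{lem:chevet}
Let $\mathcal P\subset\R^{d_1,r}$ and $\mathcal Q\subset\R^{d_2,r}$ be finite sets with Frobenius norms at most $\rho_1$ and $\rho_2$. For Gaussian $R\in\R^{d_1,d_2}$ and $R_i\in\R^{r,d_i}$,
\[
\E\max_{P,Q}\langle R,PQ\T\rangle\le\sqrt3\Big(\rho_2\,\E\max_P\|R_1P\|_F+\rho_1\,\E\max_Q\|R_2Q\|_F+2\sqrt r\,\rho_1\rho_2\Big).
\]
\end{lemma}
\begin{proof}
Take polar decompositions $P=U|P|$ and $Q=V|Q|$, where $|P|=(P\T P)^{1/2}$ and $\|U\|,\|V\|\le1$. With $K=|P||Q|$ we have $PQ\T=UKV\T$. For a second pair, marked by tildes,
\[
UKV\T-\tilde U\tilde K\tilde V\T=(UK-\tilde U\tilde K)V\T+\tilde U(\tilde K-K)V\T+\tilde U(KV\T-\tilde K\tilde V\T).
\]
By Lemma~\ref{lem:gauss}(ii), the expectation in question is at most
\[
\sqrt3\,\E\max_{P,Q}\big(\langle R_1\T,UK\rangle+\langle R_2,KV\T\rangle+\langle R_3,K\rangle\big),
\]
with independent Gaussian $R_1,R_2$ and $R_3\in\R^{r,r}$. Since $UK=P|Q|$ and $KV\T=|P|Q\T$, the three terms are at most $\rho_2\|R_1P\|_F$, $\rho_1\|R_2Q\|_F$ and $\rho_1\rho_2\|R_3\|$. Finally, $\E\|R_3\|\le2\sqrt r$.
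\end{proof}

\begin{lemma}\label{lem:amp}
Let $\mathcal Z$ be a finite set of matrices with $d$ rows, $\rho=\max\|Z\|_F$ and $L=\log(2\#\mathcal Z)$. Let $u_r^2=\E\max\|RZ\|_F^2$ for Gaussian $R\in\R^{r,d}$. If $1\le r\le q$ and $G\in\R^{q,d}$ is Gaussian, then
\[
\E\max_Z\big|\,\|GZ\|_F^2-q\|Z\|_F^2\big|\le C\Big(\rho^2\sqrt{qL/r}+\rho^2L/r+\sqrt{q/r}\;u_r^2\Big).
\]
\end{lemma}
\begin{proof}
Truncate the eigenvalues of $ZZ\T$ at $\rho^2/r$. This gives $ZZ\T=B+QQ\T$ with $Q\in\R^{d,r}$, where $B$ is positive semidefinite, $\|B\|\le\rho^2/r$ and $\|B\|_F^2\le\rho^4/r$. By Lemma~\ref{lem:gauss}(iii), the first two terms of the claim bound $\E\max|\tr(GBG\T)-q\tr B|$.

Let $G'$ be an independent copy of $G$. Since $(G\pm G')/\sqrt2$ are again independent and Gaussian,
\begin{align*}
\E\max\big|\,\|GQ\|_F^2-q\|Q\|_F^2\big|&\le\E\max\big|\,\|GQ\|_F^2-\|G'Q\|_F^2\big|\\
&=2\,\E\max|\langle G',(GQ)Q\T\rangle|.
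\end{align*}
Given $G$, apply Lemma~\ref{lem:chevet} to the sets $\{\pm GQ\}$ and $\{Q\}$. Note that $\|RQ\|_F\le\|RZ\|_F$ for every matrix $R$. Given $R_1\in\R^{r,q}$, the product $R_1G$ is $(R_1R_1\T)^{1/2}$ times a Gaussian matrix with $r$ rows, so $\E\max\|R_1GQ\|_F\le2\sqrt q\,u_r$. The last display is therefore at most
\[
2\sqrt3\,\big(2\rho\sqrt q\,u_r+u_qu_r+2\sqrt r\,\rho\,u_q\big).
\]
We conclude with $\rho\sqrt r\le u_r$ and $u_q^2\le\lceil q/r\rceil u_r^2$.
\end{proof}

\begin{theorem}\label{thm:rip}
Let $k\ge\log\min\{n_1,n_2\}$ and $0<\eta\le1$, and suppose that
\[
m_1m_2\ge\eta^{-2}h(n),\qquad Mm_1\ge\eta^{-1}h(n_1),\qquad Mm_2\ge\eta^{-1}h(n_2).
\]
Then $A=(Mm)^{-1/2}\sum_jG_j\otimes H_j$ satisfies $\E\,\delta_k(A)\le C\sqrt\eta$.
\end{theorem}
\begin{proof}
Assume by symmetry that $m_1\ge m_2$, and put $r=\lceil\eta m_1\rceil$. Since $\eta m_1\ge\sqrt h\ge1$, we have $r\le2\eta m_1$. Let $G=[G_1\ \cdots\ G_M]$, and let $Z(X)\in\R^{Mn_1,m_2}$ be obtained by stacking the blocks $XH_j\T$. Then $\Phi(X)=GZ(X)$. Applying (\ref{gaussrip}) to the stacked $H_j$ gives
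\begin{equation}\label{first}
\E\max_{X\in\cX}\Big|\frac{\|Z(X)\|_F^2}{Mm_2}-1\Big|\le C\sqrt\eta.
\end{equation}

Given $H$, apply Lemma~\ref{lem:amp} with $q=m_1$ to the matrices $Z(X)$, where $X$ runs through the net $\mathcal N$ of (\ref{net}). Here $L\le4h$, and $\E\rho^2\le CMm_2$ by (\ref{first}). Moreover $rm_2\ge h$ and $Mr\ge h_1$. So Corollary~\ref{cor:upper}, with $r$ in place of $m_1$, gives $\E u_r^2\le CMrm_2$. Altogether,
\[
\E\max_{X\in\mathcal N}\Big|\frac{\|\Phi(X)\|_F^2}{Mm}-\frac{\|Z(X)\|_F^2}{Mm_2}\Big|\le C\Big(\sqrt{\frac h{rm_1}}+\frac h{rm_1}+\sqrt{\frac r{m_1}}\Big)\le C\sqrt\eta,
\]
because $h\le\eta^2m_1^2\le\eta\,rm_1$. Now combine this with (\ref{first}) and (\ref{net}).
\end{proof}

Together with Theorem~\ref{thm:nec}, this determines the number of summands.

\begin{corollary}
Let $N=2$, $k\ge\max\{2,\log\min_in_i\}$, $0<\delta\le1/2$ and $m\ge C\delta^{-4}k\log(en/k)$. The least $M$ for which some matrix (\ref{sum}) has $\delta_k(A)\le\delta$ lies between $cM^*$ and $C\delta^{-2}M^*$, where
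\[
M^*=\max\Big\{1,\ \frac{h(n_1)}{m_1},\ \frac{h(n_2)}{m_2}\Big\}.
\]
\end{corollary}

\begin{remark}
The question in \cite{JM} was how the restricted isometry property of a sum relates to its summands. For Gaussian sums with enough rows, the conditions of Theorem~\ref{thm:rip} are those under which the two \emph{stacked} factors, of sizes $Mm_i\times n_i$, have the property. No single summand needs to have it. Since $h(n_i)\le n_i$, a bounded number of summands gives a restricted isometry of order proportional to $n$ when the ratios $n_i/m_i$ are fixed.
\end{remark}

\section{Conclusion}
The ranks of the column slices govern sparse recovery for sums of Kronecker products. For any fixed number of factors, they determine the number of summands up to a constant for the spark, and up to a polylogarithmic factor for basis pursuit. For two factors they determine it up to a constant for the restricted isometry property.

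Two questions remain. The first is whether the factor $\Lambda_1$ in Corollary~\ref{cor:bp} can be replaced by $C_N\ell$. The second is whether Theorem~\ref{thm:rip} extends to $N\ge3$. A positive answer to the second would give restricted isometries of linear order that depend on only $O(n^{2/N})$ parameters, which is too few for the union bound in Lemma~\ref{lem:amp}.

\end{document}
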